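# A Pathwise Proof of Minimax Dynamic Programming for Partially Observed, Finite-State Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the finite horizon minimax dynamic programming theorem of Coraluppi and Marcus for Markov Decision Processes (MDPs) with finite state, control and observation spaces. One list of numbers is attached to each path of the system. Under a policy obtained from the dynamic programming equations, the list is nondecreasing on every path. Under an arbitrary policy, it is nonincreasing on some path. Each assertion of the theorem is read from one entry of the list. For the same finite models, we also recover the discounted infinite horizon equation for nonnegative costs, and the finite horizon large-risk limit with an error bound.

**Key Words:** Minimax Control, Information State, Dynamic Programming, Markov Decision Processes

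## 1 Introduction

A minimax controller is judged by the largest cost that it may incur. When the state is hidden, its decisions can depend on the whole record of observations. A separation theorem says that this record can be replaced without loss by a recursively updated statistic, the information state.

Sufficient statistics for minimax control were studied in [BR73]. The worst-case cost accrued on the way to each state serves as an information state in the output feedback games of [JBE94] and [JB95], and for finite state machines in [BJ97]. The MDP result that concerns us is Theorem 1 of Coraluppi and Marcus [CM99]. Their proof starts from the risk-sensitive dynamic programming equations of [BJ97], which involve a change of measure, and passes to the limit with a lemma of Varadhan-Laplace type.

Arguments without limits are known for closely related models. The one in [Ber96] uses max-plus cost measures in parallel with probability measures. In [DVM22], a dynamic program indexed by histories is taken as standard, and is reduced in two stages by means of conditional cost distributions.

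The shortest argument known to us, and the closest to ours, is the one presented in [Kje23, Sections 2.2 and 2.3]. It defines the information state as a supremum over past trajectories, gives its recursion, and expresses the objective through it. It then invokes standard dynamic programming to turn the optimization over policies into alternating optimizations over controls and observations.

In this paper, we replace these stages by a comparison of adjacent numbers along one path. The proof needs no preliminary lemma and quotes no dynamic programming principle. It involves no conditioning, no splicing of continuation policies, and no interchange of a minimum with a maximum.

The individual comparisons are classical. The decrease of the value along closed-loop paths is a dissipation inequality, as in [JB95] and [Kje23, Theorem 6]. The choice of worst observations is the usual one for games of perfect information. The backward choice of states is the traceback of the Viterbi algorithm [Vit67]. Our contribution is to join them into one chain that proves all parts of the theorem together.

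Section 2 contains the entire proof. Sections 3 and 4 give two consequences, and Section 5 gives an example.

## 2 Minimax Control on the Finite Horizon

Let $X$, $U$ and $Y$ be finite nonempty sets of states, controls and observations. The initial state has distribution $\pi_0$. If control $u$ is applied in state $x$, the next state and observation are $(x',y)$ with probability $P_{xx'}(u)Q_{x'y}(u)$. The running costs $c_j(x,u)$, $0\le j<N$, and the terminal cost $c_N(x)$ are real numbers.

A *policy* starting at time $k$ selects each $u_j$, $j\ge k$, as a function of $y_{k+1},\dots,y_j$. Anything known at time $k$ is regarded as fixed. We write $M_k$ for the set of these policies; randomization is treated in Remark 1.

A *path* from time $k$ is any sequence $\omega=(x_k,\dots,x_N;\,y_{k+1},\dots,y_N)$ of states and observations, whether or not the system can produce it. Let $\Omega^\mu$ be the set of paths from time $0$ that have positive probability under $\mu\in M_0$. The *minimax* objective is

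$$
\bar J(\mu,\pi_0)=\max_{\omega\in\Omega^\mu}\Big[\sum_{j=0}^{N-1}c_j(x_j,u_j)+c_N(x_N)\Big]. \tag{1}
$$

We give impossible transitions the cost $-\infty$:

$$
a_j(x,u,x',y)=\begin{cases}c_j(x,u)&\text{if }P_{xx'}(u)Q_{x'y}(u)>0,\\-\infty&\text{otherwise.}\end{cases} \tag{2}
$$

The statistic of [CM99, (14)–(16)] then takes values in $\mathcal S=(\mathbb R\cup\{-\infty\})^X$ and is defined by

$$
s_0[x]=\begin{cases}0&\text{if }\pi_0[x]>0,\\-\infty&\text{otherwise,}\end{cases}
\qquad s_{j+1}=f_j(s_j,u_j,y_{j+1}), \tag{3}
$$

where

$$
f_j(s,u,y)[x']=\max_{x\in X}\{s[x]+a_j(x,u,x',y)\}. \tag{4}
$$

A policy is *separated* if $u_j$ depends only on $j$ and $s_j$. With $g(s)=\max_x\{s[x]+c_N(x)\}$, the *value function* is

$$
W_{k,N}(s)=\min_{\mu\in M_k}\ \max_{y_{k+1},\dots,y_N}g(s_N),\qquad\text{where }s_k=s. \tag{5}
$$

The statement printed in [CM99] is the case of the following theorem in which $c_N=0$, and the costs and the finite entries of $s$ are nonnegative.

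**Theorem 1 (Minimax Dynamic Programming and Separation).** For all $s\in\mathcal S$ and $0\le k<N$,

$$
W_{N,N}(s)=g(s), \tag{6}
$$

$$
W_{k,N}(s)=\min_{u\in U}\max_{y\in Y}W_{k+1,N}(f_k(s,u,y)). \tag{7}
$$

Any policy that always uses a minimizer of (7) at the current value of the statistic attains the minimum in (5). Started from the vector $s_0$ in (3), it minimizes (1) over $M_0$, and its objective equals $W_{0,N}(s_0)$. When ties are broken by a fixed rule, this policy is separated.

**Proof.** Let $V_N,\dots,V_0$ be the functions generated by the recursion:

$$
V_N=g,\qquad V_j(s)=\min_{u}\max_{y}V_{j+1}(f_j(s,u,y)).
$$

Call a policy *greedy* if $u_j$ always attains the minimum that defines $V_j(s_j)$.

Fix $k$ and $s_k=s$. Given a policy and a path $\omega$, the observations alone determine all the $u_j$ and $s_j$. Put

$$
L_j=s_j[x_j]+\sum_{i=j}^{N-1}a_i(x_i,u_i,x_{i+1},y_{i+1})+c_N(x_N), \tag{8}
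$$

and consider the list

$$
L_k,\ L_{k+1},\ \dots,\ L_N,\ V_N(s_N),\ V_{N-1}(s_{N-1}),\ \dots,\ V_k(s_k). \tag{9}
$$

*(a) Under a greedy policy, the list is nondecreasing on every path.* We have $L_j\le L_{j+1}$ by (4), and $L_N\le V_N(s_N)$ by the definition of $g$. Also $V_{j+1}(s_{j+1})\le V_j(s_j)$, because $u_j$ is a minimizer.

*(b) Under any policy, the list is nonincreasing on some path.* Choose the observations forward in time. Once $y_{k+1},\dots,y_j$ are chosen, $s_j$ and $u_j$ are fixed. Let $y_{j+1}$ maximize $V_{j+1}(f_j(s_j,u_j,y))$, so that $V_{j+1}(s_{j+1})\ge V_j(s_j)$. Then choose the states backward in time. Let $x_N$ attain the maximum that defines $g(s_N)$, and let $x_j$ attain the maximum (4) that defines $s_{j+1}[x_{j+1}]$. This gives $L_k=\dots=L_N=V_N(s_N)$.

The list always ends with the number $V_k(s)$. Hence each entry $Z$ of the list satisfies

$$
\max_\omega Z\ \ge\ V_k(s)\quad\text{for every policy, with equality for every greedy policy.} \tag{10}
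$$

Take $Z=V_N(s_N)=g(s_N)$. Then (10) says that $W_{k,N}=V_k$ and that greedy policies attain (5). This proves (6) and (7), and identifies the greedy policies with those in the statement.

Next take $k=0$, $s=s_0$ and $Z=L_0$. The probability of a path is $\pi_0[x_0]\prod_jP_{x_jx_{j+1}}(u_j)Q_{x_{j+1}y_{j+1}}(u_j)$. By (2) and (3), $L_0$ is the total cost if this product is positive, and is $-\infty$ otherwise. Thus $\max_\omega L_0=\bar J(\mu,\pi_0)$, and (10) says that greedy policies minimize (1), with value $W_{0,N}(s_0)$.

Finally, the set of minimizing controls at time $j$ depends only on $s_j$, which gives separation. □

Nothing is subtracted in the proof, so entries equal to $-\infty$ need no separate treatment.

**Remark 1.** Randomized policies are covered by the same proof. Suppose that $u_j$ is drawn from a distribution depending on the past observations and controls. Include the controls in the path, and let the maxima range over control sequences in which each $u_j$ lies in the support of its distribution. In (b), pick any such $u_j$ before choosing $y_{j+1}$. Then (10) still holds, so greedy policies remain optimal.

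For later use, we record what (10) gives for $Z=L_k$ and arbitrary $s_k=s\in\mathcal S$:

$$
W_{k,N}(s)=\min_{\mu\in M_k}\max_\omega L_k. \tag{11}
$$

## 3 The Infinite Horizon

In this section the running costs are $c_j=\beta^jc$, with $c\ge0$ and $0<\beta<1$, and there is no terminal cost. The objective is the supremum of the total cost over infinite paths whose finite initial segments all have positive probability. Equation (12) below is Theorem 3 of [CM99]. A related discounted theory is developed in [DFVM23].

**Theorem 2 (Discounted Minimax Dynamic Programming).** Under these assumptions, $W_0(s)=\lim_{N\to\infty}W_{0,N}(s)$ exists in $\mathbb R\cup\{-\infty\}$ for every $s\in\mathcal S$, and

$$
W_0(s)=\min_{u\in U}\max_{y\in Y}\beta\,W_0\big(f_0(s,u,y)/\beta\big). \tag{12}
$$

A policy that at each time $j$ uses a minimizer of (12) at $z_j=s_j/\beta^j$ is optimal, and its objective equals $W_0(s_0)$.

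**Proof.** Under any control, a sequence of possible transitions can be continued by one more possible transition. At time $N$, this adds a cost between $0$ and $\beta^N\max c$. So (11) gives

$$
W_{0,N}\le W_{0,N+1}\le W_{0,N}+\beta^N\max c.
$$

Hence the limit exists, and $W_0\ge W_{0,0}=g$.

Since $f_{j+1}(\beta s,u,y)=\beta f_j(s,u,y)$ and $g(\beta s)=\beta g(s)$, definition (5) gives $W_{1,N+1}(s)=\beta W_{0,N}(s/\beta)$. Substitute this in (7), with $k=0$ and horizon $N+1$, and let $N\to\infty$. As $U$ and $Y$ are finite, (12) follows.

We have $z_{j+1}=f_0(z_j,u_j,y_{j+1})/\beta$. Under the stated policy, (12) therefore makes $\beta^jW_0(z_j)$ nonincreasing in $j$. Along any path counted in the objective, the cost of the first $N$ steps is

$$
L_0\le g(s_N)=\beta^Ng(z_N)\le\beta^NW_0(z_N)\le W_0(s_0).
$$

The first inequality comes from the first half of (9), which is nondecreasing under every policy. So the objective of the stated policy is at most $W_0(s_0)$. By Theorem 1 and $c\ge0$, the objective of any policy is at least $W_{0,N}(s_0)$ for all $N$, and hence at least $W_0(s_0)$. □

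## 4 The Large-Risk Limit

We return to the finite horizon model of Section 2. The connection with risk-sensitive control, on which the proof in [CM99] rests, can now be deduced from (11).

For $\gamma>0$, the risk-sensitive information state of [BJ97] starts at $\sigma_0^\gamma=\pi_0$ and evolves by

$$
\sigma_{j+1}^\gamma[x']=|Y|\sum_x\sigma_j^\gamma[x]\,P_{xx'}(u_j)\,Q_{x'y_{j+1}}(u_j)\,e^{\gamma c_j(x,u_j)}. \tag{13}
$$

Its value function is

$$
S_{k,N}^\gamma(\sigma)=\min_{\mu\in M_k}\ |Y|^{-(N-k)}\sum_{y_{k+1},\dots,y_N}\ \sum_x\sigma_N^\gamma[x]\,e^{\gamma c_N(x)},\qquad\text{where }\sigma_k^\gamma=\sigma. \tag{14}
$$

Let $\delta$ be the least positive value of $P_{xx'}(u)Q_{x'y}(u)$. Exponentials and logarithms act on vectors entry by entry, with $e^{-\infty}=0$ and $\log0=-\infty$.

**Theorem 3 (Finite Horizon Large-Risk Limit).** For $\gamma>0$, $s\in\mathcal S$ and $0\le k\le N$,

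$$
W_{k,N}(s)-\frac{(N-k)\log(1/\delta)}{\gamma}\ \le\ \frac1\gamma\log S_{k,N}^\gamma(e^{\gamma s})\ \le\ W_{k,N}(s)+\frac{\log|X|}{\gamma}. \tag{15}
$$

Moreover, for fixed controls and observations, the process started at $\sigma_0^\gamma=\pi_0$ satisfies $\frac1\gamma\log\sigma_k^\gamma\to s_k$ as $\gamma\to\infty$, where $s_k$ is given by (3).

**Proof.** Expand (13) from $\sigma_k^\gamma=e^{\gamma s}$. The quantity minimized in (14) becomes

$$
\sum_\omega p(\omega)e^{\gamma L_k},\qquad p(\omega)=\prod_{j=k}^{N-1}P_{x_jx_{j+1}}(u_j)\,Q_{x_{j+1}y_{j+1}}(u_j).
$$

For each value of $x_k$, the weights $p(\omega)$ sum to one. Also $p(\omega)\ge\delta^{N-k}$ whenever $L_k$ is finite. The sum therefore lies between $\delta^{N-k}\exp(\gamma\max_\omega L_k)$ and $|X|\exp(\gamma\max_\omega L_k)$. Minimizing over $\mu$ and using (11) gives (15).

For the second assertion, let $b$ be the least positive entry of $\pi_0$. Comparing (13) with (4), we obtain by induction on $k$ that

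$$
b\,(\delta|Y|)^k\,e^{\gamma s_k}\ \le\ \sigma_k^\gamma\ \le\ (|X||Y|)^k\,e^{\gamma s_k}.
$$

The constants do not depend on $\gamma$, so the limit follows. □

## 5 Machine Replacement Example

We compute the list (9) in the replacement model used in [CM99]. A machine is either working ($x=0$) or failed ($x=1$). Keeping a working machine costs nothing, and it may or may not fail. Keeping a failed machine costs $2$, and it stays failed. A repair costs $3$ and makes the next state $0$. Both sensor readings are possible in either state.

Take $N=3$, no terminal cost, and $s_0=[0,-\infty]$. For every $j$ and $y$,

$$
f_j(s,\text{keep},y)=\big[s[0],\ \max\{s[0],s[1]+2\}\big],\qquad f_j(s,\text{repair},y)=[g(s)+3,\ -\infty].
$$

Equations (6) and (7) give

$$
W_{2,3}(s)=\max\{s[0],s[1]+2\},\qquad W_{1,3}(s)=\min\big\{\max\{s[0]+2,s[1]+4\},\ g(s)+3\big\},
$$

and $W_{0,3}(s_0)=3$. The greedy controls are keep, repair, keep. Under this policy, all entries of (9) equal $3$ on every path of positive probability.

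Now consider the policy that never repairs. It produces $s_1=[0,0]$, $s_2=[0,2]$ and $s_3=[0,4]$. In step (b) any observations will do, and the backward choice yields $x_3=x_2=x_1=1$ and $x_0=0$. The list is

$$
4,\ 4,\ 4,\ 4,\ 4,\ 4,\ 3,\ 3.
$$

Its first entry is the cost of this path, and its last is the optimal value. The only drop is from $V_2(s_2)$ to $V_1(s_1)$, and it marks the missed repair at time $1$.

## 6 Conclusions

For finite MDPs on a finite horizon, the cost of a path, the terminal value of the information state, and the solution of the dynamic programming recursion are three entries of one list. Two monotonicity properties of that list prove both the dynamic programming equations and the optimality of a separated policy. They also construct, against any given policy, a path whose cost is at least the optimal value. The discounted equation and the large-risk limit then follow from elementary estimates.
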